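\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\fix}{Fix}

\title{Sharp order of lower semi-continuity for coercive quasi-equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cotrina, Hantoute and Svensson proved an existence theorem for coercive quasi-equilibrium problems in $\R^n$ whose constraint map is lower semi-continuous, with convex values and a closed fixed point set. We keep their other hypotheses and determine, on the scale of Brown's derived maps, how much lower semi-continuity is needed. If the constraints depend on $k\le n$ continuous real parameters, it is enough that the $k$-th derived map meets the coercive ball everywhere and agrees with the constraint map at its fixed points. Explicit examples show that $k$ cannot be replaced by $k-1$ in either requirement. For the corresponding theorem on convex generalized Nash games, the exact order for a player who controls $n_\nu$ of the $n$ variables is $\min\{n_\nu,n-n_\nu\}$. On compact convex subsets of a Hilbert space, no countable order guarantees even a fixed point.
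\end{abstract}

\section{Introduction}

Let $C\subset\R^n$ be non-empty, closed and convex, let $f:\R^n\times\R^n\to\R$ be a function, and let $K:C\tos C$ be a set-valued map. The \emph{quasi-equilibrium problem} asks for a point
\begin{equation}\label{QEP}
x_0\in K(x_0)\ \mbox{ such that }\ f(x_0,y)\ge0\ \mbox{ for all }y\in K(x_0).
\end{equation}

Existence results for \eqref{QEP} usually require $K$ either to have a closed graph, as in \cite{TZ}, or to be lower semi-continuous with a closed fixed point set, as in Cubiotti \cite{Cub}. In the second line of work, Castellani, Giuli and Pappalardo \cite{CGP} weakened the hypotheses on $f$. Cotrina, Hantoute and Svensson \cite[Theorems 3.1 and 4.2]{CHS} replaced compactness by a coerciveness condition and applied the result to games. In these theorems $K$ is lower semi-continuous everywhere, so that Michael's selection theorem can be used. We ask how far this assumption can be relaxed.

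Brown \cite{Brown} introduced a natural scale for such a question. The \emph{derived map} $K'$ retains those points of $K(x)$ that can be approached from all nearby values. Iterating gives maps $K\supset K'\supset K^{(2)}\supset\cdots$, which all coincide exactly when $K$ is lower semi-continuous. If $K'$ has non-empty values, then $K$ is almost lower semi-continuous in the sense of Deutsch and Kenderov \cite{DK}. Brown showed that a convex-valued map into $\R^n$ has a continuous selection when $K^{(n)}$ has non-empty values, and that fewer steps may not suffice. This does not settle the question for \eqref{QEP}, because solutions can exist when selections do not.

We obtain the following answers.
\begin{itemize}
\item For every $n$ there is a map of the $n$-dimensional cube into itself, with simplices as values, whose $(n-1)$-th derived map has non-empty values and which has no fixed point (Proposition \ref{example}).
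\item Under the remaining hypotheses of \cite{CHS}, listed in Definition \ref{adm}, the exact order needed for \eqref{QEP} is $k$ when the constraints depend on $k\le n$ continuous parameters (Theorem \ref{main}). For general constraints it is $n$.
\item For coercive games with continuous objectives, convex in each player's own variable, and a closed set of feasible profiles, the exact order for player $\nu$ is $\min\{n_\nu,n-n_\nu\}$ (Theorem \ref{game}).
\end{itemize}
The last two thresholds can be lower than Brown's. We reach them through an approximation theorem in which the dimension of the domain takes the place of the dimension of the range.

Section \ref{prel} collects facts about derived maps. Section \ref{results} contains the examples and the existence theorems, and ends with the infinite-dimensional case. Section \ref{appl} treats quasi-variational inequalities and generalized Nash equilibrium problems.

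\section{Preliminaries and basic results}\label{prel}

We write $B_\rho$ and $\overline B_\rho$ for the open and closed balls of radius $\rho$ about the origin, $e_i$ for the $i$-th unit vector, and $\co(A)$ for the convex hull of $A$. The distance from $y$ to $A$ is $d(y,A)$, with $d(y,\emptyset)=+\infty$. A \emph{polytope} is the convex hull of a non-empty finite set. Inclusions between set-valued maps are meant pointwise, and $\fix(T):=\{x:x\in T(x)\}$.

Throughout this section $X$ is a metric space and $E$ is a normed space. A map $T:X\tos E$ is \emph{lower semi-continuous} at $x$ if $d(y,T(w))\to0$ as $w\to x$, for every $y\in T(x)$. The next facts are standard; see \cite[Section 2]{Michael} and \cite[Lemma 2.4]{CHS}.

\begin{lemma}\label{lsc}
If $T:X\tos\R^n$ is lower semi-continuous, then so are:
\begin{enumerate}
\item the map $x\mapsto\co(T(x))$;
\item the intersection of $T$ with any map whose graph is open;
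\item the map equal to $S$ on $A$ and to $T$ elsewhere, where $A\subset X$ is closed, $S:A\tos\R^n$ is lower semi-continuous, and $S\subset T$ on $A$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Theorem $3.1'''$ in \cite{Michael}]\label{michael}
A lower semi-continuous map $T:X\tos\R^n$ with non-empty convex values has a continuous selection. The values need not be closed.
\end{theorem}

\begin{definition}[\cite{Brown}]
The \emph{derived map} of $T:X\tos E$ is
\[
T'(x):=\Bigl\{y\in T(x):\ \lim_{w\to x}d(y,T(w))=0\Bigr\}.
\]
We put $T^{(0)}:=T$ and $T^{(j+1)}:=(T^{(j)})'$.
\end{definition}

\begin{lemma}\label{basic}
Let $S$ and $T$ be set-valued maps from $X$ into normed spaces.
\begin{enumerate}
\item $T$ is lower semi-continuous at $x$ if and only if $T'(x)=T(x)$.
\item If $S\subset T$ on an open set $U$, then $S^{(j)}\subset T^{(j)}$ on $U$ for all $j$.
\item $S'\times T'\subset(S\times T)'$, and $T'\circ\pi\subset(T\circ\pi)'$ for every continuous map $\pi$ from a metric space into $X$.
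\item If $T$ has convex values, so does $T'$.
\item If $P\subset T'(x)$ is non-empty and compact, then $\sup_{y\in P}d(y,T(w))\to0$ as $w\to x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first three items follow from the definition. The last two hold because the distance to a non-empty set is $1$-Lipschitz, and is convex when the set is convex.
\end{proof}

The following result is due to Brown \cite{Brown}. We include a proof of the exact form that we use.

\begin{lemma}\label{brown}
Let $T:X\tos\R^n$ have convex values. If $T^{(n)}$ has non-empty values, then it is lower semi-continuous.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $U\subset X$ be open, and let $H$ be an affine hyperplane such that $T^{(n-1)}(w)$ meets both open sides of $H$ for all $w\in U$. We claim that
\begin{equation}\label{slice}
T^{(n-1)}(w)\cap H\subset T^{(n)}(w)\quad\mbox{for all }w\in U.
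\end{equation}
Let $j<n-1$, $w\in U$ and $y\in T^{(j+1)}(w)\cap H$, and take $a^+,a^-\in T^{(j+1)}(w)$ on the two open sides of $H$. If $w_i\to w$, there are $y_i,a_i^\pm\in T^{(j)}(w_i)$ converging to $y,a^\pm$. For large $i$ one of the segments $[y_i,a_i^\pm]$ meets $H$, at a point that tends to $y$. Hence $(T^{(j)}\cap H)'=T^{(j+1)}\cap H$ on $U$. It follows that $(T\cap H)^{(n-1)}=T^{(n-1)}\cap H$ on $U$. This map has non-empty values and $\dim H=n-1$, so it is lower semi-continuous by the induction hypothesis. Items 1 and 2 of Lemma \ref{basic} now give \eqref{slice}.

Let $y\in T^{(n)}(x)$ and $\varepsilon>0$, and let $V$ be an open neighbourhood of $x$ on which $d(y,T^{(n-1)}(\cdot))<\varepsilon$. We show that $d(y,T^{(n)}(w))<2\varepsilon$ for $w\in V$. Take $b\in T^{(n)}(w)$; we may assume $\|b-y\|>\varepsilon$. Put $e:=(b-y)/\|b-y\|$ and $H:=\{v:\langle e,v-y\rangle=\varepsilon\}$. Near $w$ the values of $T^{(n-1)}$ meet both open sides of $H$, so \eqref{slice} holds at $w$. Choose $a\in T^{(n-1)}(w)$ with $\|a-y\|<\varepsilon$. The segment $[a,b]$ meets $H$ at a point $c$, and $c\in T^{(n)}(w)$ by \eqref{slice}. The component of $c-y$ along $e$ has length $\varepsilon$ and its orthogonal component is shorter than $\varepsilon$. Thus $\|c-y\|<2\varepsilon$.
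\end{proof}

\begin{definition}
A \emph{tower} on $X$ is a sequence $T_0,\dots,T_k:X\tos E$ of maps with non-empty convex values such that $T_{j+1}\subset T_j'$ for $j<k$. It is \emph{compatible} with a continuous map $\pi$ on $X$ if the restriction of each $T_j$ to each level set $\pi^{-1}(z)$ is lower semi-continuous.
\end{definition}

In a tower we have $T_0\supset\dots\supset T_k$ and $T_j\subset T_0^{(j)}$. Conversely, if $T$ is convex-valued and $T^{(k)}$ has non-empty values, then $T,T',\dots,T^{(k)}$ is a tower.

Finally, a function $f$ is \emph{properly quasi-monotone} on $C$ if $\min_i f(x_i,x)\le0$ whenever $x$ is a convex combination of finitely many points $x_i\in C$. It has the \emph{upper sign property} on $C$ if, for $x,y\in C$, the inequalities $f(tx+(1-t)y,x)\le0$ for all $t\in\,]0,1[$ imply $f(x,y)\ge0$.

\section{Main results}\label{results}

We first list the hypotheses of \cite[Theorem 3.1]{CHS} other than the lower semi-continuity of $K$.

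\begin{definition}\label{adm}
Problem \eqref{QEP} is \emph{admissible}, with coercive radius $\rho>0$, if the following hold.
\begin{enumerate}
\item[\rm(H1)] The \emph{uniform coerciveness condition}: every value of $K$ meets $B_\rho$, and each $z\in\fix(K)$ admits $\rho_z\in\,]0,\rho[$ such that, for every $x\in K(z)$ with $\rho_z<\|x\|\le\rho$, some $y\in K(z)$ satisfies $\|y\|<\|x\|$ and $f(x,y)\le0$.
\item[\rm(H2)] $K$ has convex values and $\fix(K)$ is closed.
\item[\rm(H3)] For $x\in\fix(K)$ we have $f(x,x)=0$, and $f(x,\cdot)<0$ on the open segment $]y,z[$ whenever $f(x,y)\le0$ and $f(x,z)<0$.
\item[\rm(H4)] At least one of these alternatives holds:
\begin{enumerate}
\item[\rm(i)] $f$ is properly quasi-monotone with the upper sign property on $C$, and the map $G(x):=\{y\in K(x)\cap\overline B_\rho:f(y,x)>0\}$, defined on $\fix(K)$, is lower semi-continuous;
\item[\rm(ii)] the map $R(x):=\{y\in K(x):f(x,y)<0\}$, defined on $\fix(K)$, is lower semi-continuous with convex values.
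\end{enumerate}
\end{enumerate}
\end{definition}

\begin{remark}\label{easy}
In case {\rm(ii)} the theorem in \cite{CHS} is stated with $f(x,x)\ge0$. Its proof goes through \cite[Proposition 3.2]{CHS}, which assumes equality, and we do the same. Note also that {\rm(H3)} and {\rm(H4)(ii)} hold if $f$ is upper semi-continuous, convex in its second argument and zero on the diagonal, and $K$ is convex-valued and lower semi-continuous at its fixed points. This follows from item 2 of Lemma \ref{lsc}.
\end{remark}

All our lower bounds come from the following construction. Each step places a shrinking copy of the previous map at the base of a cone, and gains one derived map at the cost of one dimension.

\begin{proposition}\label{example}
For every $k\ge1$ there are maps $\Phi_k,\Psi_k:\R^k\tos[0,1]^k$, with semi-algebraic graphs and with simplices as values, such that:
\begin{enumerate}
\item $\fix(\Phi_k)=\emptyset$, and $\Phi_k^{(k-1)}$ has non-empty values;
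\item $\fix(\Psi_k)=\{0\}$, $\ 0\in\Psi_k^{(j)}(x)$ for all $j$ and $x$, and $\Psi_k^{(k-1)}(0)=\Psi_k(0)=[0,e_k]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Phi_1(0):=\{1\}$ and $\Phi_1(t):=\{0\}$ for $t\ne0$. Suppose that $\Phi_k$ satisfies item 1. For $x=(u,t)\in\R^k\times\R$ and $0\le j\le k-1$, define
\[
A_j(x):=\begin{cases}
\bigl(\min\{t,1\}\,\Phi_k^{(j)}(u/t^2)\bigr)\times\{1\},&t>0,\\
\{e_{k+1}\},&t\le0,
\end{cases}
\]
and
\[
\Phi_{k+1}(x):=\begin{cases}
\co\bigl(\{0\}\cup A_0(x)\bigr),&x\ne0,\\
\{e_{k+1}\},&x=0.
\end{cases}
\]
By induction the values are simplices in $[0,1]^{k+1}$ and the graph is semi-algebraic.

The origin is not a fixed point of $\Phi_{k+1}$. A fixed point $x=(u,t)\ne0$ would have the form $\lambda a$, with $\lambda\in\,]0,1]$ and $a\in A_0(x)$. The last coordinate gives $\lambda=t$. The others then give $u/t^2\in\Phi_k(u/t^2)$, which is impossible.

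Next, $A_0,\dots,A_{k-1}$ is a tower. Where $t>0$, this follows from the continuity of $u/t^2$ and $\min\{t,1\}$. For the other points, observe that each $A_j(u,t)$ is non-empty and lies within distance $\sqrt k\max\{t,0\}$ of $e_{k+1}$. Therefore $e_{k+1}\in A_j'(u,t)$ whenever $t\le0$. This holds for $j=k-1$ as well. Since $A_0\subset\Phi_{k+1}$, we obtain
\[
e_{k+1}\in A_{k-1}'(0)\subset A_0^{(k)}(0)\subset\Phi_{k+1}^{(k)}(0).
\]
On the open set $\{x\ne0\}$ every value of $\Phi_{k+1}$ contains $0$, and hence so does every value of $\Phi_{k+1}^{(k)}$. This proves item 1.

Let $\Psi_k(0):=[0,e_k]$ and $\Psi_k(x):=\Phi_k(x)$ for $x\ne0$. The only fixed point of $\Psi_k$ is $0$, and $0$ belongs to all its values, hence to all values of its derived maps. The convex set $\Psi_k^{(k-1)}(0)$ also contains $\Phi_k^{(k-1)}(0)=\{e_k\}$, so it equals $[0,e_k]$.
\end{proof}

For instance, $\Phi_2(x)$ is the segment $[0,e_2]$, except that $\Phi_2(0)=\{e_2\}$ and $\Phi_2(0,t)=[0,(\min\{t,1\},1)]$ for $t>0$. Thus an almost lower semi-continuous map of the square into itself, with compact convex values, need not have a fixed point.

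We turn to the matching existence results. The next proposition places no restriction on the dimension of the range. Its proof uses $k+1$ families of disjoint sets, as in Ostrand \cite{Ostrand}, and chooses covers one after another, as in Uspenskij \cite{Usp}. Filtrations whose length is the dimension of the domain appear, under different hypotheses, in Shchepin and Brodsky \cite{SB}.

\begin{proposition}\label{approx}
Let $X\subset\R^k$ be non-empty and compact, $k\ge1$, let $E$ be a normed space, and let $T_0,\dots,T_k:X\tos E$ be a tower. Every open set $W\subset X\times E$ containing the graph of $T_0$ contains the graph of a continuous function $X\to E$.
\end{proposition}
\begin{proof}
\emph{Step 1: approximate projections.} Put $Y_0:=\{0\}$ and $\eta_0:=1$. Let $0\le j\le k$, and suppose that a polytope $Y_j\subset E$ and a number $\eta_j>0$ have been chosen. Fix $z\in X$. The relatively open sets
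\[
\{y\in Y_j:\ \|a-y\|<d(y,T_{k-j}(z))+\eta_j\},\qquad a\in T_{k-j}(z),
\]
cover $Y_j$. A finite subcover and a partition of unity give a polytope $S_{j,z}\subset T_{k-j}(z)$ and a continuous map $p_{j,z}:Y_j\to S_{j,z}$ with
\begin{equation}\label{proj}
\|p_{j,z}(y)-y\|<d(y,T_{k-j}(z))+\eta_j\quad\mbox{for all }y\in Y_j.
\end{equation}
The compact set $\{z\}\times S_{j,z}$ lies in $W$. Using this and item 5 of Lemma \ref{basic}, choose $\varepsilon_{j,z}>0$ and then $\delta_{j,z}\in\,]0,\eta_j]$ so that, for all $x\in X$ with $\|x-z\|<2\delta_{j,z}$,
\begin{align}
&(x,y)\in W&&\mbox{whenever }d(y,S_{j,z})<2^{k+1}\varepsilon_{j,z},\label{tube}\\
&d(y,T_{k-j-1}(x))<\varepsilon_{j,z}&&\mbox{for all }y\in S_{j,z},\mbox{ if }j<k.\label{near}
\end{align}
Take a finite set $Z_j\subset X$ such that the open balls with centres $z\in Z_j$ and radii $\delta_{j,z}/2$ cover $X$. Set
\[
Y_{j+1}:=\co\Bigl(Y_j\cup\bigcup_{z\in Z_j}S_{j,z}\Bigr),\qquad
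\eta_{j+1}:=\min_{z\in Z_j}\min\{\varepsilon_{j,z},\delta_{j,z}\}\le\eta_j.
\]

\emph{Step 2: the function.} Fix $h>0$ with $h\sqrt k<\eta_{k+1}/2$. For $0\le j\le k$, let $\mathcal V_j$ be the family of pairwise disjoint open cubes
\[
h\Bigl(a+\tfrac{j}{k+1}(1,\dots,1)+\,]0,1[^k\Bigr),\qquad a\in\mathbb Z^k.
\]
A point lies outside $\bigcup\mathcal V_j$ only if one of its coordinates belongs to $h(\mathbb Z+\frac j{k+1})$. Each coordinate excludes at most one $j$, so the $k+1$ families together cover $\R^k$. Let $d_j(x)$ be the distance from $x$ to the complement of $\bigcup\mathcal V_j$, and put $t_j:=d_j/\max_id_i$. These functions are continuous, take values in $[0,1]$, and at each point one of them equals $1$.

For each $V\in\mathcal V_j$ that meets $X$, choose $z_V\in Z_j$ with $\|x-z_V\|<\delta_{j,z_V}$ for all $x\in V$. This is possible by the choice of $h$. Define $s_j:X\to Y_j$ by $s_0:=0$ and
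\[
s_{j+1}(x):=\begin{cases}
(1-t_j(x))\,s_j(x)+t_j(x)\,p_{j,z_V}(s_j(x)),&x\in V\in\mathcal V_j,\\
s_j(x),&x\notin\bigcup\mathcal V_j.
\end{cases}
\]
Each $s_{j+1}$ is continuous, since $Y_{j+1}$ is bounded and $t_j$ vanishes outside $\bigcup\mathcal V_j$.

\emph{Step 3: the graph of $s_{k+1}$ lies in $W$.} Fix $x\in X$ and $i$ with $t_i(x)=1$. Let $V\in\mathcal V_i$ contain $x$, and write $z:=z_V$, $\varepsilon:=\varepsilon_{i,z}$ and $\delta:=\delta_{i,z}$. Then $\|x-z\|<\delta$ and $y:=s_{i+1}(x)\in S_{i,z}$.

Let $i<j\le k$, so that $\eta_j\le\min\{\varepsilon,\delta\}$. Suppose that $x\in V'\in\mathcal V_j$, and put $z':=z_{V'}$. Then $\|z'-x\|<\eta_j\le\delta$, hence $\|z'-z\|<2\delta$. Since $T_{k-j}\supset T_{k-i-1}$, inequality \eqref{near} gives $d(y,T_{k-j}(z'))<\varepsilon$. By \eqref{proj},
\[
\|s_{j+1}(x)-y\|\le2\|s_j(x)-y\|+2\varepsilon.
\]
This also holds if $x\notin\bigcup\mathcal V_j$. After at most $k$ such steps we get $\|s_{k+1}(x)-y\|\le2(2^k-1)\varepsilon$, and \eqref{tube} yields $(x,s_{k+1}(x))\in W$.
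\end{proof}

The idea of deriving fixed points from approximations of this kind is due to Stallings \cite{Stallings}. We apply it in a space of functions, so that only $k$ variables are counted.

\begin{theorem}\label{fp}
Let $Q\subset\R^n$ be non-empty, compact and convex, and let $\pi:Q\to\R^k$ be continuous, $k\ge1$. If $T_0,\dots,T_k:Q\tos Q$ is a tower compatible with $\pi$, then $T_0$ has a fixed point.
\end{theorem}
\begin{proof}
Let $X:=\pi(Q)$, and let $E$ be the space of continuous maps $Q\to\R^n$ with the supremum norm. For $z\in X$, let $T_{j,z}:Q\tos Q$ be equal to $T_j$ on $\pi^{-1}(z)$ and have the value $Q$ elsewhere. It is lower semi-continuous by Lemma \ref{lsc}. By Theorem \ref{michael}, the convex set $\mathcal T_j(z)\subset E$ of its continuous selections is non-empty.

We claim that $\mathcal T_0,\dots,\mathcal T_k$ is a tower on $X$. Let $g\in\mathcal T_{j+1}(z)\subset\mathcal T_j(z)$ and $\varepsilon>0$. For $x\in\pi^{-1}(z)$ we have $g(x)\in T_j'(x)$, so
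\[
d(g(w),T_j(w))\le\|g(w)-g(x)\|+d(g(x),T_j(w))\to0\quad\mbox{as }w\to x.
\]
Hence $d(g(\cdot),T_j(\cdot))<\varepsilon$ on an open set containing $\pi^{-1}(z)$. By compactness, this open set contains $\pi^{-1}(z')$ for all $z'\in X$ near $z$. For such $z'$ the map $x\mapsto T_{j,z'}(x)\cap(g(x)+B_\varepsilon)$ is lower semi-continuous with non-empty convex values. A continuous selection of it shows that $d(g,\mathcal T_j(z'))\le\varepsilon$. This proves the claim.

Let $P$ be the metric projection onto $Q$. Since $Q$ is compact, the set
\[
W:=\{(z,g)\in X\times E:\ P(g(x))\ne x\mbox{ for all }x\in\pi^{-1}(z)\}
\]
is open. If $T_0$ had no fixed point, $W$ would contain the graph of $\mathcal T_0$. By Proposition \ref{approx} it would then contain the graph of a continuous map $z\mapsto g_z$. The continuous map $x\mapsto P(g_{\pi(x)}(x))$ of $Q$ into itself would have no fixed point, contrary to Brouwer's theorem.
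\end{proof}

To pass from fixed points to solutions of \eqref{QEP}, we use the truncation of \cite{CHS} and Cubiotti's device \cite{Cub} of modifying the map on its fixed point set.

\begin{proposition}\label{exist}
Let \eqref{QEP} be admissible with coercive radius $\rho$. Let $\pi:C\to\R^k$ be continuous, $k\ge1$, and let $M_0,\dots,M_k$ be a tower on $C$, compatible with $\pi$, such that $M_0\subset K$. If every value of $M_k$ meets $B_\rho$, and $M_k=K$ on $\fix(K)$, then \eqref{QEP} has a solution.
\end{proposition}
\begin{proof}
Suppose there is no solution. Put $Q:=C\cap\overline B_\rho$ and $F:=\fix(K)\cap Q$. The set $F$ is closed, and possibly empty.

Let $x\in F$. There is $w\in K(x)\cap B_\rho$ with $f(x,w)\le0$: take $w=x$ if $\|x\|<\rho$, and use (H1) with $z=x$ otherwise. There is also $v\in K(x)$ with $f(x,v)<0$. By (H3), a point $y\in\,]w,v[$ close to $w$ belongs to $R(x)\cap B_\rho$.

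In case (H4)(ii), put $S(x):=R(x)\cap B_\rho$. This set does not contain $x$, because $f(x,x)=0$. In case (H4)(i), put $S(x):=\co(G(x)\cap B_\rho)$. The upper sign property gives a point of $]x,y[$ in $S(x)$, and proper quasi-monotonicity gives $x\notin S(x)$. In both cases $S$ is lower semi-continuous on $F$ with non-empty convex values. Theorem \ref{michael} provides a continuous function $r$ on $F$ such that
\[
r(x)\in K(x)\cap B_\rho=M_k(x)\cap B_\rho\quad\mbox{and}\quad r(x)\ne x.
\]

Define $T_j:Q\tos Q$ by
\[
T_j(x):=\begin{cases}\{r(x)\},&x\in F,\\ M_j(x)\cap B_\rho,&x\in Q\setminus F.\end{cases}
\]
The values are non-empty and convex. For $j<k$ and $x\notin F$ we have $T_{j+1}(x)\subset T_j'(x)$, since $F$ is closed and $B_\rho$ is open. For $x\in F$ the same inclusion holds because $r$ is continuous and $r(x)\in M_j'(x)\cap B_\rho$. So $T_0,\dots,T_k$ is a tower, and it is compatible with $\pi$ by Lemma \ref{lsc}. Theorem \ref{fp} gives $x\in T_0(x)\subset K(x)$. Then $x\in F$ and $x=r(x)$, a contradiction.
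\end{proof}

We say that $K$ \emph{depends on $k$ parameters} if $K=L\circ\pi$, where $Z\subset\R^k$, $\pi:C\to Z$ is continuous, and $L:Z\tos C$ has convex values. Every convex-valued $K$ depends on $n$ parameters, with $\pi$ the identity and $L=K$. For integers $l,m\ge0$, consider the conditions
\begin{itemize}
\item[$(\mathrm a_l)$] $L^{(l)}(\pi(x))\cap B_\rho\ne\emptyset$ for all $x\in C$;
\item[$(\mathrm b_m)$] $L^{(m)}(\pi(x))=K(x)$ for all $x\in\fix(K)$.
\end{itemize}
Each becomes stronger as its index grows. If the problem is admissible and $L$ is lower semi-continuous, they hold for all indices. Our main result identifies the indices that suffice.

\begin{theorem}\label{main}
Let $1\le k\le n$ and $l,m\ge0$. The following are equivalent:
\begin{enumerate}
\item every admissible problem in $\R^n$ whose constraint map depends on $k$ parameters and satisfies $(\mathrm a_l)$ and $(\mathrm b_m)$ has a solution;
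\item $l\ge k$ and $m\ge k$.
\end{enumerate}
When item 2 fails, there is a counterexample in which $f$ and $\pi$ are linear and the values of $K$ are simplices in $[0,1]^n$.
\end{theorem}
\begin{proof}
Assume item 2. The maps $M_j:=L^{(j)}\circ\pi$, $0\le j\le k$, form a tower by Lemma \ref{basic}. They are constant on the level sets of $\pi$, so Proposition \ref{exist} applies.

Assume that item 2 fails. Take $C:=\R^n$, $Z:=\R^k$, $\pi(x):=(x_1,\dots,x_k)$, $f(x,y):=x_k-y_k$ and $\rho>\sqrt n$. We regard $\R^k$ as the span of $e_1,\dots,e_k$ in $\R^n$. Let $L:=\Phi_k$ if $l<k$, and $L:=\Psi_k$ otherwise. Then (H1) holds with $\rho_z=\sqrt n$, and (H3) holds because $f$ is linear and vanishes on the diagonal. Conditions (H2) and (H4)(ii) hold because the values of $K$ and $R$ are convex and $K$ has at most one fixed point.

If $l<k$, Proposition \ref{example} gives $(\mathrm a_l)$ and $\fix(K)=\emptyset$. So $(\mathrm b_m)$ holds and there is no solution. Otherwise $m<k$, and the same proposition gives $(\mathrm a_l)$, $(\mathrm b_m)$ and $\fix(K)=\{0\}$. Since $e_k\in K(0)$ and $f(0,e_k)=-1$, there is again no solution.
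\end{proof}

\begin{remark}
We compare this theorem with earlier results.
\begin{enumerate}
\item With $k=n$ it contains \cite[Theorem 3.1]{CHS}, read as in Remark \ref{easy}. In that case sufficiency can also be obtained from Brown's Lemma \ref{brown}, and the new information is that neither index can be lowered.
\item For $k<n$ there may be no selection. Define $L:\R\tos[0,1]^2$ by $L(0):=\{e_2\}$, $L(1/i):=[0,(1/i,1)]$ for integers $i\ge1$, and $L(z):=[0,e_2]$ otherwise. Then $L'$ has non-empty values. By Theorem \ref{fp}, $L\circ\pi$ has a fixed point for every continuous $\pi:[0,1]^2\to\R$. However, a map $S\subset L$ with closed graph and non-empty values near $0$ would satisfy $0\in S(1/i)$ for large $i$, and hence $0\in S(0)\subset\{e_2\}$. So $L$ lacks even the continuous inclusion property of He and Yannelis \cite{HY}.
\item For $k\ge2$, both counterexamples satisfy $\inf_{y\in K(x)}f(x,y)=x_k-1$. The set where this infimum is negative is therefore open. Adding the openness hypothesis of \cite{TZ} and \cite[Theorem 3.5]{CHS} does not lower the threshold in these cases.
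\item The theorem is sharp on the scale of derived maps. It does not assert that $(\mathrm a_k)$ and $(\mathrm b_k)$ are necessary for an individual problem.
\end{enumerate}
\end{remark}

In infinite dimension there is no analogous threshold, even among countable ordinals. For a limit ordinal $\alpha$, put $T^{(\alpha)}:=\bigcap_{\beta<\alpha}T^{(\beta)}$.

\begin{proposition}
For every countable ordinal $\alpha$ there are a non-empty compact convex set $C\subset\ell^2$ and a map $K:C\tos C$ with compact convex values such that $K^{(\alpha)}$ has non-empty values and $\fix(K)=\emptyset$.
\end{proposition}
\begin{proof}
Derived maps make sense for any metrizable range, depend only on the topologies, and can only grow when the domain is restricted. For countable $I$, the cube $[0,1]^I$ is affinely homeomorphic to a compact convex subset of $\ell^2$. It is therefore enough to construct $\Gamma:\R^I\tos[0,1]^I$ with the stated properties, in the product topology.

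For $\alpha=0$ take $\Phi_1$. For $\alpha>0$, choose ordinals $\alpha_1\le\alpha_2\le\cdots$ below $\alpha$ such that every $\beta<\alpha$ is at most some $\alpha_i$. By induction there is a map $\Gamma_i$ on $\R^{I_i}$ for $\alpha_i$. Let $\lambda_i:\R\to[0,1]$ be continuous and positive exactly on $]2^{-i},2^{2-i}[$. For $x=((u_i)_i,t)\in\bigl(\prod_i\R^{I_i}\bigr)\times\R$, put
\[
A(x):=\Bigl(\prod_{i\ge1}\lambda_i(t)\,\Gamma_i\Bigl(\frac{u_i}{t\lambda_i(t)}\Bigr)\Bigr)\times\{1\},
\]
where the $i$-th factor means $\{0\}$ if $\lambda_i(t)=0$. Let $\Gamma(0):=A(0)$, and $\Gamma(x):=\co(\{0\}\cup A(x))$ for $x\ne0$. The values are compact and convex. A fixed point of $\Gamma$ would have $t\in\,]0,1]$. Then $\lambda_i(t)>0$ for some $i$, and $u_i/(t\lambda_i(t))$ would be a fixed point of $\Gamma_i$. So $\fix(\Gamma)=\emptyset$.

For $x\ne0$ we have $0\in\Gamma^{(\alpha)}(x)$. It remains to treat the origin. Fix $\beta<\alpha$, and let $U$ be an open neighbourhood of the origin on which $\lambda_i(t)=0$ for the finitely many $i$ with $\alpha_i<\beta$. For $\gamma\le\beta$, define $A_\gamma$ on $U$ by replacing each $\Gamma_i$ with $\Gamma_i^{(\gamma)}$ in the formula for $A$. These maps have non-empty values.

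For $\gamma<\beta$ the inclusion $A_{\gamma+1}\subset A_\gamma'$ can be checked factor by factor. Where $\lambda_i(t)>0$ it follows by continuity. Where $\lambda_i(t)=0$ it holds because the $i$-th factor always lies in $\lambda_i(t)[0,1]^{I_i}$. At a limit ordinal $\gamma$, the map $A_\gamma$ is the intersection of the preceding ones. Thus $A_\beta\subset A^{(\beta)}$ on $U$. Each factor in the infinite product is $\{0\}$ near the origin, so $A(x)$ shrinks to the singleton $A(0)$ as $x\to0$. Hence $A(0)\subset A^{(\beta+1)}(0)$. As this holds for all $\beta<\alpha$, we get $A(0)\subset A^{(\alpha)}(0)\subset\Gamma^{(\alpha)}(0)$.
\end{proof}

\section{Applications}\label{appl}

\subsection{Quasi-variational inequality}

For $T:\R^n\tos\R^n$, the quasi-variational inequality asks for $x\in K(x)$ and $x^*\in T(x)$ such that $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$. Put $f_T(x,y):=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle$.

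\begin{theorem}
Let $T$ be upper semi-continuous with non-empty compact convex values. Let $K$ depend on $k$ parameters, $1\le k\le n$, and have a closed fixed point set. If {\rm(H1)} holds for $f_T$, and $(\mathrm a_k)$ and $(\mathrm b_k)$ hold, then the quasi-variational inequality has a solution. Neither index can be lowered to $k-1$, even for constant single-valued $T$.
\end{theorem}
\begin{proof}
The function $f_T$ is upper semi-continuous, convex in $y$ and zero on the diagonal. By $(\mathrm b_k)$ and Lemma \ref{basic}, $K$ is lower semi-continuous at its fixed points. The problem for $f_T$ is thus admissible by Remark \ref{easy}, and Theorem \ref{main} gives a solution $x$. The minimax theorem on $T(x)\times K(x)$ then provides $x^*$. The counterexamples of Theorem \ref{main} correspond to $T\equiv\{-e_k\}$.
\end{proof}

\subsection{Generalized Nash equilibrium problem}

Consider $p\ge2$ players. Player $\nu$ chooses $x^\nu$ in a non-empty closed convex set $C_\nu\subset\R^{n_\nu}$, where $n_\nu\ge1$. Put $n:=\sum_\nu n_\nu$ and $C:=\prod_\nu C_\nu$, and let $x^{-\nu}\in C^{-\nu}$ denote the choices of the other players. Player $\nu$ has an objective $\theta_\nu:\R^n\to\R$ and a constraint map $K_\nu:C^{-\nu}\tos C_\nu$. A profile $x$ is an \emph{equilibrium} if each $x^\nu$ belongs to $K_\nu(x^{-\nu})$ and minimises $\theta_\nu(\cdot,x^{-\nu})$ on that set. The equilibria are the solutions of \eqref{QEP} for
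\[
K(x):=\prod_\nu K_\nu(x^{-\nu}),\qquad
f^{NI}(x,y):=\sum_\nu\bigl(\theta_\nu(y^\nu,x^{-\nu})-\theta_\nu(x)\bigr).
\]

We call the game \emph{admissible}, with coercive radius $\rho$, if:
\begin{itemize}
\item each $\theta_\nu$ is continuous, and convex in $x^\nu$;
\item each $K_\nu$ has convex values, and $\fix(K)$ is closed;
\item (H1) holds with $f(x,y)\le0$ replaced by $\theta_\nu(y^\nu,x^{-\nu})\le\theta_\nu(x)$ for all $\nu$.
\end{itemize}
By \cite[Theorem 4.2, case A1]{CHS}, an admissible game has an equilibrium if every $K_\nu$ is lower semi-continuous. We replace that assumption by
\begin{align}
&B_\rho\cap\prod_\nu K_\nu^{(l_\nu)}(x^{-\nu})\ne\emptyset&&\mbox{for all }x\in C,\label{ga}\\
&K_\nu^{(m_\nu)}(x^{-\nu})=K_\nu(x^{-\nu})&&\mbox{for all }x\in\fix(K)\mbox{ and all }\nu.\label{gb}
\end{align}

\begin{theorem}\label{game}
Fix the dimensions $n_\nu$ and integers $l_\nu,m_\nu\ge0$. Every admissible game satisfying \eqref{ga} and \eqref{gb} has an equilibrium if and only if
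\[
\min\{l_\nu,m_\nu\}\ \ge\ \min\{n_\nu,\,n-n_\nu\}\quad\mbox{for every }\nu.
\]
If this inequality fails for some player, there is a counterexample on cubes, with linear objectives, in which all other players have linear single-valued constraint maps.
\end{theorem}
\begin{proof}
Put $k_\nu:=\min\{n_\nu,n-n_\nu\}\ge1$, and assume that the inequalities hold. Conditions \eqref{ga} and \eqref{gb} persist when the indices are lowered, so we may take $l_\nu=m_\nu=k_\nu$. By \eqref{gb}, $K$ is lower semi-continuous at its fixed points. Summing the coerciveness inequalities gives (H1) for $f^{NI}$. By Remark \ref{easy}, problem \eqref{QEP} for $f^{NI}$ and $K$ is admissible. For each player with $k_\nu=n_\nu$, the map $K_\nu^{(k_\nu)}$ is lower semi-continuous by \eqref{ga} and Lemma \ref{brown}.

If $k_\nu=n_\nu$ for all $\nu$, apply Proposition \ref{exist} with $k=1$, $\pi\equiv0$ and $M_0(x)=M_1(x):=\prod_\nu K_\nu^{(k_\nu)}(x^{-\nu})$.

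Otherwise some player controls more than half of the variables. There is only one such player, say player $1$. Put $k:=k_1=n-n_1$, $\pi(x):=x^{-1}\in\R^k$, and
\[
M_j(x):=K_1^{(j)}(x^{-1})\times\prod_{\nu\ge2}K_\nu^{(k_\nu)}(x^{-\nu}),\qquad0\le j\le k.
\]
This is a tower by Lemma \ref{basic}. On a level set of $\pi$ the first factor is constant and the others are lower semi-continuous, so the tower is compatible with $\pi$. By \eqref{ga} and \eqref{gb}, Proposition \ref{exist} again gives an equilibrium.

Conversely, suppose that $\min\{l_\nu,m_\nu\}<k$ for some $\nu$, where now $k:=k_\nu$. Take $C_\mu:=[0,1]^{n_\mu}$ for all $\mu$, and $\rho>\sqrt n$. Let $u$ consist of the first $k$ coordinates of $x^\nu$, and $z$ of the first $k$ coordinates of $x^{-\nu}$. Give the other players the single-valued constraints that require $z=u$ and set their remaining coordinates to $0$. Put
\[
K_\nu(x^{-\nu}):=\begin{cases}\Phi_k(z)\times\{0\},&\mbox{if }l_\nu<k,\\ \Psi_k(z)\times\{0\},&\mbox{otherwise.}\end{cases}
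\]
Let $\theta_\nu(x):=-u_k$, and $\theta_\mu:=0$ for $\mu\ne\nu$. By Proposition \ref{example}, $\fix(K)$ is empty in the first case and equals $\{0\}$ in the second. The game is admissible, since $C\subset\overline B_{\sqrt n}$. Conditions \eqref{ga} and \eqref{gb} follow from Proposition \ref{example} and Lemma \ref{basic}. In the first case there is no feasible profile. In the second, player $\nu$ improves on the only feasible profile by choosing $e_k$.
\end{proof}

For two players the threshold is thus the smaller of their two dimensions. Against a rival with a single variable, the first derived map is enough, however many variables the player controls.

\end{document}
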